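# Monotone Provenance Cycluits Need Nearly Bilinear Size, Already on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli, Bourhis, Monet, and Senellart represent the provenance of a clique-frontier-guarded Datalog program $P$ of bounded body size, on an instance $I$ of bounded treewidth, by a cyclic circuit (cycluit) of size $O(|I|\cdot|P|)$. We show that, among monotone cycluits, this is optimal up to a factor polylogarithmic in $|P|$. The lower bound is unconditional. It holds for Boolean path-shaped conjunctive queries over two binary relations, on path-shaped instances of any length at least twice that of the query. The provenance then has fewer minterms than variables, so the usual form of the approximation method gives no superlinear bound. We develop a criterion that also accounts for the length of the minterms. Monotonicity is needed: with negation, the same provenance has circuits of size $O(|I|\log^3|P|)$.

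## 1 Introduction

The *provenance* of a Boolean query on a database is the function that tells which subsets of the facts satisfy the query. It is commonly stored as a circuit [9]. For queries without negation one usually wants a *monotone* circuit, which explains the answer using only facts that are present.

The size of such circuits can be studied in two ways. One can fix the query, and then linear size is achievable for expressive languages on instances of bounded treewidth, called *treelike* [4]. One can also let the query vary. In this setting, Amarilli, Bourhis, Monet, and Senellart [3] introduced *clique-frontier-guarded Datalog* (CFG-Datalog). For programs $P$ of bounded body size and treelike instances $I$, they represent provenance by cyclic circuits, or *cycluits*, of size $O(|I|\cdot|P|)$. This covers $\alpha$-acyclic conjunctive queries, two-way regular path queries, and monadic Datalog of bounded body size.

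Their construction places a copy of an automaton for $P$ at every node of a tree encoding of $I$. It makes no attempt to share work between the copies, which suggests the question that we study: *does a monotone provenance cycluit have to pay for the whole query at every fact?* One might expect savings at least for the simplest queries, or when the instance is far larger than the query.

**Contributions.** Our first contribution shows that only a polylogarithmic factor can be saved, even in these cases. For every large $m$, there is a path-shaped conjunctive query with $m$ atoms whose provenance, on a path of any length $n\geq 2m$, requires monotone cycluits of size

$$\frac{n\cdot m}{(\log m)^{O(1)}}.$$

The signature has two binary relations and the instance has treewidth 1. The loss does not depend on $n$, so the result also bounds the constant hidden in linear data complexity. Almost all path queries over this signature require size $nm/2^{O(\sqrt{\log m})}$, and explicit ones require $\Omega(nm^{1-\varepsilon})$ for any fixed $\varepsilon>0$. We deduce a dichotomy for negation-free programs on subgraph-closed treelike classes: either this lower bound applies, or monotone provenance has linear size with a constant independent of the program.

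Our second contribution is the method. These queries have at most $n$ matches, and the classical monotone lower bounds for one output do not exceed the number of minterms. We give a combinatorial condition on the minterms under which the lower bound is close to their *total length*. It also determines, up to polylogarithmic factors, the monotone complexity of Andreev's polynomial function for every fixed degree.

These are bounds on monotone representations. They do not bound the running time of arbitrary algorithms, and they fail for our queries once negation is allowed.

**Outline.** Section 2 gives preliminaries and Section 3 reviews earlier lower bounds. Section 4 states the main result and its consequences. Section 5 presents the criterion, which Section 6 uses to construct hard queries. The criterion is proved in Section 7.

## 2 Preliminaries

We write $\log$ for the logarithm in base 2.

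**Instances and provenance.** An *instance* $I$ is a finite set of facts over a fixed relational signature, and $|I|$ is its number of facts. Its *Gaifman graph* joins two elements when they occur in a common fact, and its treewidth is that of this graph. The *provenance* of a Boolean query $Q$ on $I$ has one variable per fact, and is true on $U\subseteq I$ iff $U\models Q$. We always identify a valuation with its set of true variables. A *match* of a conjunctive query is the image of its atoms under a homomorphism to $I$.

**Cycluits.** A *monotone cycluit* on variables $X$ is a finite directed graph, possibly cyclic, of input gates labeled by variables, $\wedge$-gates, and $\vee$-gates. One gate is the output. The gates that are *true on* $U\subseteq X$ form the least set that contains:

- the input gates labeled by elements of $U$;
- every $\vee$-gate that has a true input;
- every $\wedge$-gate all of whose inputs are true.

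The true gates can thus be listed in a *derivation order*, where each $\vee$-gate comes after one of its inputs and each $\wedge$-gate comes after all of its inputs. This order may depend on $U$. The cycluit *accepts* $U$ if its output is true on $U$. It is *sound* for a function $f$ if every set that it accepts satisfies $f$.

The *size* of a cycluit is its number of gates and wires. By splitting gates, we assume that each $\wedge$-gate has either two inputs or none; in the latter case it is the constant 1. We write $\operatorname{cost}(C)$ for the resulting number of binary $\wedge$-gates, which is at most the original size. Disjunctions of any fan-in are free in this measure.

Here is the upper bound that we examine. We do not need the full definition of CFG-Datalog, only that it contains monadic Datalog and unions of conjunctive queries. The *body size* of a program is its arity times the largest number of atoms in a rule body.

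**Theorem 1 ([3, Section 7]).** *Fix the signature and bounds on body size and treewidth. The provenance of a negation-free CFG-Datalog program $P$ on an instance $I$ is captured by a monotone cycluit of size $O(|I|\cdot|P|)$.*

The result in [3] also allows stratified negation, and its construction negates the input gates. When $P$ has no negation, these negated inputs can be replaced by 1, because the transition formula for an absent fact implies the one for a present fact. This gives the statement above.

**The local lemma.** We use the following standard form of the Lovász local lemma [2, Chapter 5].

**Lemma 2.** *Consider finitely many events, each determined by a subset of a collection of independent random variables. Suppose that each event has probability at most $\pi$ and shares variables with at most $D$ events, itself included. If $e\pi D\leq 1$, then with positive probability none of the events occurs.*

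## 3 Approaches for Monotone Lower Bounds

We review two classical routes to superlinear monotone lower bounds, and then explain why our setting needs another.

### 3.1 Functions with Many Outputs

Nechiporuk [18], Mehlhorn [16], and Pippenger [20] showed that a system of disjunctions is hard for monotone circuits when its incidence matrix is dense and has no large all-ones submatrix. By duality, the same holds for conjunctions. Grinchuk and Sergeev [13] used circulant matrices of this kind to prove an $\Omega(n^2/\log^6 n)$ bound for Boolean convolution. Explicit circulant matrices were given by Gashkov and Sergeev [12].

These are the closest results to ours. In database terms, they concern acyclic circuits for a path query with a *free* variable, with one output per starting position. A circuit for the Boolean query only computes the disjunction of these outputs, and need not compute any one of them.

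### 3.2 Functions with Many Minterms

For a single output, the main tool is Razborov's approximation method [21], developed by Andreev [6] and by Alon and Boppana [1]; see also Jukna's general criterion [14]. Related arguments apply to cyclic circuits [8, 17]. For instance, Cavalar and Oliveira [8] show that monotone cyclic circuits for triangle detection on $n$ vertices need $\Omega(n^3/\log^4 n)$ binary $\wedge$-gates.

In its usual form, the method bounds the number of test inputs on which the approximation of one gate can introduce an error. The positive test inputs are minterms, so the resulting bound is at most the number of minterms. It can be useful for programs that create many matches, but a path query has at most $n$ matches on a path of length $n$.

### 3.3 One Output and Few Minterms

Lower bounds specific to provenance include bounds on formula size over treelike instances [5], and on formula size and circuit depth for Datalog [10]. They do not bound the size of circuits with unrestricted sharing.

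We therefore need an argument that charges many gates to the same minterm. We borrow two ideas from the approximation method. The first is to replace a conjunction by a short core that is as good as it on a random negative input, as with sunflowers [21] and quasi-sunflowers [22]. The second is to count small transversals by branching, as in [14]. To these we add a process that stores *long* partial minterms at the gates and limits how many each gate can hold.

## 4 Path Queries on Path Instances

Fix two binary relations $R_0,R_1$. For a word $w=w_0\cdots w_{m-1}\in\{0,1\}^m$ and for $n\geq m$, define

$$Q_w=\exists y_0\cdots y_m\ \bigwedge_{j=0}^{m-1}R_{w_j}(y_j,y_{j+1}),
\qquad
I_n=\{R_0(z,z+1),\,R_1(z,z+1)\mid 0\leq z<n\}.$$

The instance $I_n$ has $2n$ facts and treewidth 1. The query has $n-m+1$ matches in it, one per starting position.

The query $Q_w$ is $\alpha$-acyclic, has simplicial width 1 in the sense of [3], and is the Boolean regular path query of a single word. It is also equivalent to the following nonrecursive monadic program of size $O(m)$ and body size 4, where $1\leq j<m$:

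$$P_0(y)\leftarrow R_{w_0}(x,y),\qquad P_j(y)\leftarrow P_{j-1}(x)\wedge R_{w_j}(x,y),\qquad \mathrm{Goal}()\leftarrow P_{m-1}(x).$$

A lower bound for $Q_w$ thus applies to all of these languages. Our bound even covers cycluits that keep only some of the matches.

**Definition 3.** A word $w$ is *$\kappa$-hard* if the following holds for every $n\geq|w|$. Whenever a monotone cycluit $C$ is sound for the provenance of $Q_w$ on $I_n$ and accepts $N$ matches, we have $\operatorname{cost}(C)\geq\kappa N$.

Checking each match separately costs $(m-1)N$. Our main result is that this can hardly be improved.

**Theorem 4.** *There is an absolute constant $c$ such that:*

1. *for all large $m$, some word of length $m$ is $(m/\log^c m)$-hard;*
2. *a $1-o(1)$ fraction of the words of length $m$ are $(m/2^{c\sqrt{\log m}})$-hard;*
3. *for each fixed $\varepsilon>0$ and all large $m$, an $m^{1-\varepsilon}$-hard word of length $m$ can be computed in time polynomial in $m$.*

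*In particular, for the words of part 1 and every $n\geq 2m$, any monotone cycluit capturing the provenance of $Q_w$ on $I_n$ has size at least $|I_n|\cdot m/(4\log^c m)$.*

The last statement follows from part 1 because $n-m+1\geq|I_n|/4$. We prove the three parts in Section 6. We first discuss the limits of the theorem and one consequence.

**Upper bounds.** Two classical techniques show that a logarithmic loss is unavoidable for these queries, and that monotonicity is essential. They are tabulation [7] and the string matching method of Fischer and Paterson [11].

**Proposition 5.** *For every word $w$ of length $m\geq 4$ and every $n\geq m$, the provenance of $Q_w$ on $I_n$ has a monotone acyclic circuit of size $O(nm/\log m)$, and an acyclic circuit with negation of size $O(n\log^3 m)$.*

*Proof.* Let $\ell=\lfloor(\log m)/2\rfloor$. For each position and each nonempty word of length at most $\ell$, create a gate testing whether the word is present at this position. Each gate is an input or extends a shorter word by one conjunction, so this takes size $O(n\sqrt m)$. Every match of $Q_w$ is a conjunction of $\lceil m/\ell\rceil$ such gates. This proves the first bound.

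For the second, split the starting positions into $O(n/m)$ groups of at most $m$ consecutive positions. Fix a group and $\beta\in\{0,1\}$. The numbers of missing $R_\beta$-facts in the matches of the group are coefficients of a product of two $0/1$ polynomials of degree less than $2m$. One lists the absent $R_\beta$-facts, and the other lists the occurrences of $\beta$ in $w$ in reverse order.

Padding each coefficient to $O(\log m)$ bits reduces this product to a multiplication of $O(m\log m)$-bit integers. Multiplying $u$-bit integers takes circuits of size $O(u\log u\log\log u)$ [23]. It remains to test whether both counts are zero for some match. ∎

For the words of Theorem 4(1), negation therefore saves a factor $m/(\log m)^{O(1)}$, although the query is conjunctive and the instance is a path.

**Restricting the instances.** One could try to improve Theorem 1 by imposing more than bounded treewidth. For restrictions closed under subgraphs, there are only two outcomes.

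**Corollary 6.** *Fix a signature containing $R_0,R_1$. Let $\mathcal G$ be a subgraph-closed class of graphs of bounded treewidth, and let $\mathcal I$ be the class of instances whose Gaifman graph is in $\mathcal G$.*

1. *If some path is not in $\mathcal G$, then every negation-free Datalog program has monotone provenance cycluits of size $O(|I|)$ on $\mathcal I$. The constant does not depend on the program.*
2. *Otherwise, $\mathcal I$ contains every $I_n$. The bound of Theorem 1 is then optimal on $\mathcal I$ among monotone cycluits, up to a factor $(\log|P|)^{O(1)}$, already for body size 4.*

*Proof.* Part 2 is Theorem 4. For part 1, we recall why $\mathcal I$ has finitely many classes of homomorphic equivalence, following Nešetřil and Ossona de Mendez [19].

A depth-first search forest of a graph in $\mathcal G$ has bounded depth, and the elements of any fact lie on one branch. Define the *type* of an element $u$ to consist of three things: its depth; the facts whose deepest element is $u$, with every argument replaced by its depth; and the set of types of its children. There are finitely many types. If two instances have the same set of root types and the same nullary facts, mapping elements top-down to elements of the same type gives homomorphisms in both directions.

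Choose one representative per class. A negation-free program $P$ is preserved under homomorphisms. Hence an instance of $\mathcal I$ satisfies $P$ iff some representative satisfying $P$ maps into it. So $P$ is equivalent on $\mathcal I$ to one of finitely many unions of conjunctive queries. As $\mathcal I$ is closed under subinstances, the provenance is also the same. We apply Theorem 1 to these finitely many queries. ∎

## 5 Scattered Families

Let $\mathcal S$ be a family of subsets of $X$, which we call its *members*. When $X$ is finite, let

$$f_{\mathcal S}=\bigvee_{S\in\mathcal S}\ \bigwedge_{x\in S}x.$$

Our condition says that, apart from a few exceptional variables, it takes many variables to meet many members.

**Definition 7.** The family $\mathcal S$ is *$(d,h,t)$-scattered* if, for any $d$ distinct members $S_1,\dots,S_d$, there is a set $Z$ with $|Z|\leq t$ such that every set $Y\subseteq X\setminus Z$ meeting all of $S_1,\dots,S_d$ has at least $h$ elements.

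We call $Z$ an *exceptional set* for these members. We may assume that $Z\subseteq S_1\cup\dots\cup S_d$, since other variables meet none of them. Every subfamily of a scattered family is scattered with the same parameters.

**Example 8.** Suppose that distinct members share at most $s$ variables. Then $\mathcal S$ is $(h,h,sh^2)$-scattered for every $h$. Indeed, we can take for $Z$ the variables that lie in at least two of the $h$ chosen members.

We can now state the criterion. Its proof is the subject of Section 7.

**Theorem 9.** *Let $\mathcal S$ be a finite $(d,h,t)$-scattered family of sets of size $k$, with $d,h\geq1$ and $t\geq2$. Suppose that each member meets at most $\Delta$ members, itself included. Let $M\geq\max(3,dk^2\Delta)$, let $r\geq1$ be an integer such that*

$$\left(\frac{2t\ln M}{k}\right)^{r}\leq\frac1M,$$

*and set $b=2t^r$. If a monotone cycluit $C$ is sound for $f_{\mathcal S}$ and accepts $N$ members, then*

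$$\operatorname{cost}(C)\ \geq\ \frac{N}{db}\left\lfloor\frac{k}{4b\,M^{1/h}\ln M}\right\rfloor .$$

The typical case is that $M$ is polynomial in $k$, that $h$ is about $\log k$, and that $d$ and $t$ are polylogarithmic. Then $r$ is constant and the bound is $Nk/(\log k)^{O(1)}$.

**Andreev's function.** The function $\mathrm{POLY}(q,s)$ has one variable per point of $\mathbb F_q^2$. It tests whether the true points contain the graph of a polynomial of degree less than $s$ [1, 6]. For $s\leq q$ it has $q^s$ minterms, which limits the bounds of Section 3.2, and its disjunctive normal form has size $O(q^{s+1})$. The criterion supplies nearly all of the missing factor $q$.

**Corollary 10.** *For fixed $s\geq2$ and large prime powers $q$, every monotone cycluit for $\mathrm{POLY}(q,s)$ has cost at least $q^{s+1}/(\log q)^{O(s)}$.*

*Proof.* Two such graphs share fewer than $s$ points. By Example 8, we can take $d=h=\lceil\log q\rceil$ and $t=sh^2$. Take also $k=q$, $N=\Delta=q^s$, $M=q^{s+3}$, and $r=s+4$. The hypotheses of Theorem 9 hold for large $q$, and $M^{1/h}\leq2^{s+3}$. ∎

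## 6 Constructing Hard Queries

We now derive Theorem 4 from the criterion. For a word $w$ of length $m$, let $W=\{j\mid w_j=1\}$. Its *translates* are the sets $W+i$ for $i\in\mathbb Z$.

**Lemma 11.** *Let $m$ be large enough. Suppose that $|W|\geq m^{9/10}$, that the translates of $W$ are $(d,h,t)$-scattered with $t\geq2$, and that*

$$\lambda:=d\,t^{10}\,m^{4/h}\log m\ \leq\ \sqrt m .$$

*Then $w$ is $(|W|/(128\lambda))$-hard.*

*Proof.* Let $C$ be sound for the provenance of $Q_w$ on $I_n$ and accept $N$ matches. Replace every $R_0$-input by 1, and identify the fact $R_1(z,z+1)$ with the integer $z$. The new cycluit has the same cost. It is sound for $f_{\mathcal S}$, where $\mathcal S=\{W+i\mid 0\leq i\leq n-m\}$, and by monotonicity it accepts at least $N$ members.

Apply Theorem 9 with $k=|W|$, $\Delta=2m$, $M=m^4$, and $r=5$. The bound on $\lambda$ gives $d\leq\sqrt m$ and $t\leq m^{1/20}$. For large $m$ we therefore have $dk^2\Delta\leq M$ and

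$$\frac{2t\ln M}{k}\leq 8m^{-17/20}\ln m\leq m^{-4/5},$$

so the hypotheses hold. The quantity under the floor is $k/(32t^5m^{4/h}\ln m)\geq m^{2/5}/32$, which is at least 1. Rounding loses at most a factor 2, and we obtain $\operatorname{cost}(C)\geq Nk/(128\lambda)$. ∎

**Random words.** The translates of a random set are strongly correlated. We handle this by extracting many independent events from any violation of Definition 7.

**Lemma 12.** *Let $h\geq2$ and $0<\rho\leq1/2$, and put $\eta=(1-\rho)^h$ and $a=\lceil3h^3\ln(2m)/\eta\rceil$. Include each element of $\{0,\dots,m-1\}$ in $W$ independently with probability $\rho$. With probability at least $1-1/m$, the translates of $W$ are $(ha,h,ha^3)$-scattered.*

*Proof.* Let $t=ha^3$. Call a set $A\subseteq\{0,\dots,m-1\}$ of size $a$ *bad* if, for every $Z$ with $|Z|\leq t$, some set of fewer than $h$ integers outside $Z$ meets $W+i$ for all $i\in A$.

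Suppose first that no set is bad, and consider $ha$ distinct translates. If no set of fewer than $h$ integers meets them all, then $\emptyset$ is an exceptional set. Otherwise, some integer lies in at least $a$ of them. The shifts of these $a$ translates lie in an interval of $m$ integers, so after a common translation they form a set $A$ as above. A set $Z$ witnessing that $A$ is not bad, translated back, is exceptional for all $ha$ translates. It therefore suffices to bound the probability that a bad set exists.

If $A$ is bad, we can successively choose sets $Y_1,\dots,Y_a\subseteq\{0,\dots,2m-1\}$ as follows. Each $Y_l$ has fewer than $h$ elements, meets $W+i$ for all $i\in A$, and avoids

$$(Y_1\cup\dots\cup Y_{l-1})+A-A.$$

This is possible because the displayed set has at most $ha^3$ elements. The sets $Y_l-A$ are then pairwise disjoint.

Now fix $A$ and sets $Y_1,\dots,Y_a$ of size less than $h$ with this disjointness property, before choosing $W$. The sets $Y_l-i$ and $Y_l-i'$ intersect only if $i-i'\in Y_l-Y_l$, a set of size at most $h^2$. So we can greedily choose $A_l\subseteq A$, of size at least $a/h^2$, such that the sets $Y_l-i$ for $i\in A_l$ are pairwise disjoint.

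Over all $l$, this gives at least $a^2/h^2$ pairwise disjoint sets of size less than $h$, all of which $W$ must meet. These events are independent, and each has probability at most $1-\eta$. They all hold with probability at most

$$\exp(-\eta a^2/h^2)\leq(2m)^{-3ha}.$$

There are at most $m^a(2m)^{ha}\leq(2m)^{2ha}$ choices of $A,Y_1,\dots,Y_a$, so a union bound concludes. ∎

*Proof of Theorem 4, parts 1 and 2.* For both choices of $\rho$ below, Chebyshev's inequality gives $|W|\geq\rho m/2\geq m^{9/10}$ with probability $1-o(1)$.

For part 1, take $h=\lceil\log m\rceil$ and $\rho=1/h$. Then $\eta\geq1/4$, $a=O(\log^4m)$, and $m^{4/h}\leq16$. By Lemma 12, with probability $1-o(1)$, Lemma 11 applies with $\lambda=(\log m)^{O(1)}$.

For part 2, take $\rho=1/2$, so that $w$ is uniformly distributed, and $h=\lceil\sqrt{\log m}\,\rceil$. Then $\eta=2^{-h}$, and both $a$ and $m^{4/h}$ are $2^{O(\sqrt{\log m})}$. With probability $1-o(1)$, Lemma 11 applies with $\lambda=2^{O(\sqrt{\log m})}$. ∎

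**Explicit words.** We use norm graphs, transferred to the integers as is done for circulant matrices in [12]. The norm of $x\in\mathbb F_{q^a}$ is $\operatorname{Nm}(x)=x^{1+q+\dots+q^{a-1}}$. Exactly $(q^a-1)/(q-1)$ elements have norm 1.

**Theorem 13 (Kollár, Rónyai, and Szabó [15]).** *For $a\geq2$ and distinct $\delta_1,\dots,\delta_a\in\mathbb F_{q^a}$, at most $a!$ elements $x\in\mathbb F_{q^a}$ satisfy $\operatorname{Nm}(x+\delta_l)=1$ for all $l$.*

*Proof of Theorem 4, part 3.* Fix an integer $a>\max(20,5/\varepsilon)$. For large $m$, Bertrand's postulate gives a prime $q$ with $(2q)^a\leq m\leq(4q)^a$. Using a basis, identify $\mathbb F_{q^a}$ with $\{0,\dots,q-1\}^a$. Let $\phi(v)$ be the integer whose digits in base $2q$ are the coordinates of $v$, and set

$$W=\{\phi(v)\mid\operatorname{Nm}(v)=1\}\subseteq\{0,\dots,m-1\}.$$

This set is computable in time polynomial in $m$, and $|W|\geq q^{a-1}\geq m^{1-1/a}/4^a$.

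We claim that $a$ distinct translates $W+i_1,\dots,W+i_a$ have at most $a!$ common elements. For each common element $z$, write $z-i_l=\phi(v_l(z))$. Fix one common element $z_0$, if there is any. Then

$$\phi(v_l(z))+\phi(v_1(z_0))=\phi(v_1(z))+\phi(v_l(z_0)).$$

Neither addition has a carry. Hence $v_l(z)=v_1(z)+\delta_l$ in the field, where the elements $\delta_l=v_l(z_0)-v_1(z_0)$ are distinct. By Theorem 13 there are at most $a!$ possible values of $v_1(z)$, and this value determines $z$. The claim follows.

Among any $a^2$ translates, at most $\binom{a^2}{a}a!\leq a^{2a}$ integers therefore lie in $a$ or more of them. At least $a$ of the remaining integers are needed to meet all $a^2$ translates. So the translates are $(a^2,a,a^{2a})$-scattered. Lemma 11 applies with $\lambda=O(m^{4/a}\log m)$ and gives hardness $\Omega(m^{1-5/a}/\log m)$, which exceeds $m^{1-\varepsilon}$ for large $m$. ∎

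With $n=2m$, we obtain an explicit function with $O(m)$ variables and $m+1$ minterms whose monotone complexity is at least $m^{2-\varepsilon}$. We know of no earlier superlinear monotone bound for an explicit single-output function with linearly many minterms.

## 7 Proof of the Criterion

It remains to prove Theorem 9. We process the accepted members one at a time. For each member, we attach to the gates that it makes true a subset of the member, called a *certificate*. A gate can store the certificates of only a few members. When it has no room for a new member, it gives that member a short certificate instead. If the cycluit is too small, some member reaches the output with a short certificate, and we use this to contradict soundness.

**Parameters.** Set

$$L=\left\lfloor\frac{k}{4bM^{1/h}\ln M}\right\rfloor,\qquad K=2bL,\qquad p=\frac{2\ln M}{k}.$$

There is nothing to prove if $L=0$, so assume $L\geq1$. The definitions and the hypothesis on $r$ give $p<1$ and

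$$2b\leq K\leq k/2,\qquad (Kp)^h\leq1/M,\qquad (tp)^r\leq1/M.\tag{1}$$

### 7.1 Assigning Certificates

**Buckets.** Each binary $\wedge$-gate $g$ owns a growing tree, whose nodes are sequences of variables. Initially, the only node is the empty sequence. Nodes of length less than $r$ are called *buckets*, and nodes of length $r$ are called *terminal*.

A bucket $\bar z$ is initially empty. It can store up to $d$ *records* $(S,T)$, where $S$ is a member containing no variable of $\bar z$, and $T\subseteq S$. A member will be stored at most once at each gate. The bucket is *open for $S$* if it has fewer than $d$ records and $S$ contains no variable of $\bar z$.

When a bucket $\bar z$ receives its $d$-th record, it becomes *full*. We then fix an exceptional set $Z(\bar z)$ for its $d$ members, contained in their union, and we create a child $\bar z z'$ for each $z'\in Z(\bar z)$. A full bucket never changes again.

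The set $Z(\bar z)$ contains no variable of $\bar z$, so each node consists of distinct variables. Let $Z_g$ be the union of the exceptional sets fixed so far at $g$. Since each node has at most $t$ children and $t\geq2$, at all times:

- $g$ has at most $b$ buckets, hence at most $db$ records;
- $g$ has at most $t^r$ terminal nodes;
- $|Z_g|\leq t+\dots+t^r\leq b$.

**Processing a member.** Let $S$ be a member accepted by $C$. We go through the gates that are true on $S$, in a derivation order, and assign to each gate $g$ a certificate $T_S(g)\subseteq S$:

1. If $g$ is an input gate for $x$, its certificate is $\{x\}$. If $g$ is the constant 1, its certificate is $\emptyset$.
2. If $g$ is an $\vee$-gate, it copies the certificate of an input that precedes it.
3. If $g=g_1\wedge g_2$ and $g$ has a bucket open for $S$, set $T_S(g)=T_S(g_1)\cup T_S(g_2)$. Store $(S,T_S(g))$ in one such bucket.
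4. If $g=g_1\wedge g_2$ and $g$ has no bucket open for $S$, set $T_S(g)=S\cap Z_g$, using the current value of $Z_g$.

We abandon $S$ as soon as it has been stored $L$ times, keeping its records. Different members may use different derivation orders, which is why cycles cause no difficulty.

**Lemma 14.** *Every certificate has at most $K$ elements.*

*Proof.* Fix $S$, and let $V$ be the union of the certificates produced so far by rule 3 for $S$. Rules 1 and 4 produce sets of size at most $b$, and rule 2 only copies. So every certificate for $S$ has size at most $b$ or is contained in $V$. Each use of rule 3 therefore adds at most $2b$ elements to $V$, and there are at most $L$ such uses. ∎

Process the $N$ accepted members in any order. If each is stored $L$ times, then counting records gives $NL\leq db\cdot\operatorname{cost}(C)$, which is the bound of the theorem.

Assume instead that some member is stored fewer than $L$ times. It is then never abandoned, so the output gate receives a certificate $T^*$ for it. We show that this is impossible.

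### 7.2 Contradicting Soundness

**Choosing the false variables.** Consider the trees at the end of the process. Form a random set $H$ by including each variable of $X\setminus T^*$ independently with probability $p$. We define two kinds of bad events:

- For $S\in\mathcal S$, the event $E_S$ is that $H\cap S=\emptyset$.
- For a binary $\wedge$-gate $g$, the event $E_g$ is that one of the following holds:
  - (a) $H$ contains all variables of some terminal node of $g$;
  - (b) some full bucket $\bar z$ of $g$ is such that $H$ meets $T\setminus Z(\bar z)$ for each of its records $(S,T)$.

**Lemma 15.** *There is a set $H\subseteq X\setminus T^*$ for which no bad event occurs.*

*Proof.* By Lemma 14 and (1),

$$\Pr[E_S]\leq(1-p)^{k-K}\leq e^{-pk/2}=1/M.$$

For a given gate, condition (a) has probability at most $t^rp^r\leq1/M$.

For (b), fix a full bucket with records $(S_1,T_1),\dots,(S_d,T_d)$ and exceptional set $Z$. Suppose that $H$ meets every $T_j\setminus Z$. We pick variables $y_1,\dots,y_h\in H\setminus Z$ in turn. If fewer than $h$ have been picked, they miss some $S_j$, because $Z$ is exceptional. Take the least such $j$, and pick the next variable in $H\cap(T_j\setminus Z)$. It lies in $S_j$, so it differs from the previous ones.

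At each step, the previous variables determine $j$, and there are at most $K$ candidates. Hence $H$ contains the variables of one of at most $K^h$ sequences of $h$ distinct variables, from a list that does not depend on $H$. This has probability at most $(Kp)^h\leq1/M$. Summing over the buckets, we see that every bad event has probability at most

$$\pi:=\frac{b+1}{M}\leq\frac{k}{2M}.$$

It remains to count dependencies. Let the *support* of $E_S$ be $\{S\}$, and let the support of $E_g$ be the set of members stored at $g$. An event is determined by the variables of the members in its support. Each support has at most $db$ members, each member meets at most $\Delta$ members, and each member belongs to at most $L+1$ supports. So each event shares variables with at most

$$D:=db\Delta(L+1)\leq dK\Delta\leq dk\Delta/2$$

events. We have $e\pi D\leq e\,dk^2\Delta/(4M)<1$, and Lemma 2 applies. ∎

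Neither the size of $C$ nor the number of members appears in this calculation. This is why Theorem 4 holds for arbitrarily long instances.

**Correctness of certificates.** Fix $H$ as in Lemma 15, and let $U=X\setminus H$.

**Lemma 16.** *For every certificate $T_S(g)$ assigned during the process, if $T_S(g)\cap H=\emptyset$, then $g$ is true on $U$.*

*Proof.* We use induction on the time at which the certificate was assigned, over the whole process. Rule 1 is immediate. Rules 2 and 3 follow from the induction hypothesis for the inputs of $g$.

For rule 4, consider the tree of $g$ at the time of the assignment. We know that $S\cap Z_g\cap H=\emptyset$. Take a longest node $\bar z$ all of whose variables lie in $H\setminus S$; one exists because the root qualifies. As (a) fails, $\bar z$ is not terminal, so it is a bucket. It is not open for $S$, and $S$ contains none of its variables, so it is full.

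Suppose that some $z'\in Z(\bar z)$ lies in $H$. Then $z'\notin S$, because $S\cap Z_g\cap H=\emptyset$. The child $\bar z z'$ would then contradict the choice of $\bar z$. Hence $H\cap Z(\bar z)=\emptyset$.

As (b) fails, this bucket has a record $(S',T')$ such that $H$ misses $T'\setminus Z(\bar z)$. It follows that $H$ misses all of $T'$. But $T'=T_{S'}(g)$ was assigned earlier, to the same gate. By the induction hypothesis, $g$ is true on $U$. ∎

*Proof of Theorem 9.* The set $H$ avoids $T^*$, so Lemma 16 shows that $C$ accepts $U$. No event $E_S$ occurs, so $H$ meets every member and $f_{\mathcal S}$ is false on $U$. This contradicts soundness. Every accepted member is therefore stored $L$ times, and $\operatorname{cost}(C)\geq NL/(db)$. ∎

## 8 Conclusion

We have shown that the bilinear provenance bound of [3] is optimal among monotone cycluits, up to a factor polylogarithmic in the query size. Boolean path queries on paths already force this size. The cost thus arises without recursion, disjunction, or branching, and neither cycles nor free $\vee$-gates remove it.

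Two questions remain. The first is the exact logarithmic factor for path queries: Proposition 5 saves one logarithm, while the exponent in Theorem 4 is large and we have not optimized it. The second is whether negation gives a polynomial saving for all CFG-Datalog programs of bounded body size on treelike instances, as it does for path queries on paths.
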